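\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\POR}{\mathcal P_{OR}}
\newcommand{\PPS}{\mathcal P_{PS}}
\newcommand{\PDR}{\mathcal P_{DR}}

\begin{document}

\title{\bf The price of double robustness in difference-in-differences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article asks whether double robustness can cost anything in rate of convergence. Suppose that the average treatment effect on the treated in a difference-in-differences design is root-$n$ estimable under an outcome model alone, and also under a propensity score model alone. We show that it need not be root-$n$ estimable when we know only that one of the two is correct. We assume bounded outcomes, overlap, and a covariate density bounded above and below. (i) We construct convex working models with at most $n$ coefficients under which outcome regression and inverse probability weighting are each root-$n$ consistent, while no doubly robust estimator converges uniformly at any polynomial rate. (ii) We construct convex models that do not change with $n$ for which the best doubly robust rate is $n^{-1/3+o(1)}$. (iii) Both exponents are the worst possible among models whose nuisance fits satisfy a bias and variance condition that makes the two singly robust estimators root-$n$ consistent. These examples use propensity scores and outcome variances near zero. (iv) With both bounded away from zero, a polynomial loss still occurs for models that are linear in the outcome trend and in the treatment odds.
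\end{abstract}

\section{Introduction}

In a difference-in-differences (DID) design with conditionally parallel trends, the average treatment effect on the treated (ATT) can be estimated in two ways. Outcome regression (OR) models the trend of the comparison group (Heckman, Ichimura and Todd, 1997). Inverse probability weighting (IPW) models the propensity score (Abadie, 2005). Doubly robust estimators are meant to spare the researcher this choice. The augmented IPW (AIPW) estimator of Sant'Anna and Zhao (2020) is one of them. Another is the estimator of Li and Matsushita (2025), which uses the covariate balancing propensity score (CBPS) of Imai and Ratkovic (2014). For working models of fixed dimension, Li and Matsushita show that their estimator gives root-$n$ inference whichever model is correct. They close by asking for an extension to high-dimensional models.

Any such extension has an obvious limit: a doubly robust procedure cannot do better than a researcher who is told which model is correct. The question is whether this is the only limit. For parametric models it is. It is also the pattern for sparse models, where root-$n$ estimators under a sparse outcome model (Athey, Imbens and Wager, 2018) and under a sparse propensity score (Wang and Shah, 2024) have a counterpart that works under either (Liu, Wang and Wang, 2023). The ATT has an exactly doubly robust moment condition, so one might expect that two singly robust root-n estimators can always be merged into a doubly robust one.

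This paper shows that they cannot, and measures how much can be lost. All results assume bounded outcomes, overlap, and a covariate density bounded above and below. Firstly, we construct convex working models with at most $n$ coefficients such that the OR and IPW estimators are each root-$n$ consistent under their own model, and yet the minimax error over the union of the two models is at least $n^{-C/\log\log n}$. Not knowing which model is correct turns a root-$n$ problem into one with no polynomial rate. Secondly, we construct convex models that do not depend on $n$ for which the error over the union is $n^{-1/3+o(1)}$. Thirdly, we show that these exponents, $0$ and $1/3$, are the worst possible for models with \emph{stable} nuisance fits. Stability, defined in Section 2, bounds the two terms that make up the first-step error of an OR or IPW estimator. The first two examples use regions where treatment and nonzero outcomes are rare, which the one-sided overlap condition for the ATT allows. Lastly, we show that a polynomial loss occurs without such regions, for models that are linear in the trend and in the treatment odds. The lower bounds apply to every estimator, even if the covariate distribution is known.

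The closest earlier work falls into two groups. Benkeser et al.\ (2017), Tan (2020), Bonvini et al.\ (2024) and van der Laan, Luedtke and Carone (2024) give sufficient conditions for doubly robust inference beyond parametric models. Gu et al.\ (2026) and Gu (2026) give error bounds for general function classes in terms of local Rademacher complexity. On the negative side, Robins and Ritov (1997), Balakrishnan, Kennedy and Wasserman (2023) and Zeng et al.\ (2024) prove lower bounds for models that are too large, or that are only approximately correct. In our examples one model is exactly correct, and each model alone is easy. To our knowledge, no loss in rate of this kind has been shown for a treatment effect. That a union of convex parameter spaces can be harder than its parts is known for linear functionals in Gaussian white noise (Cai and Low, 2004).

Our lower bounds use priors with matching moments, a method of Lepski, Nemirovski and Spokoiny (1999) that was developed by Wu and Yang (2016) and applied to treatment effects by Zeng et al.\ (2024). Lemma 3 is a version of their argument. The new step is Lemma 4, a recursion that places one prior inside the outcome model and the other inside the propensity score model while keeping the moments matched.

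\textbf{Organization of this paper:} Section 2 gives the setting and reviews the standard estimators. Section 3 describes the construction and states the four theorems. Section 4 concludes. The proofs are in the Appendix.

\section{Difference-in-differences}

\subsection{Setup}

There are two periods. Nobody is treated in the first, and $D_i\in\{0,1\}$ indicates treatment in the second. Unit $i$ has potential outcomes $Y_{it}(0),Y_{it}(1)$ and a covariate $X_i$. We observe $X_i$, $D_i$, $Y_{i0}=Y_{i0}(0)$ and $Y_{i1}=Y_{i1}(D_i)$, and write $\Delta Y_i=Y_{i1}-Y_{i0}$. The target is $\tau=E[Y_{i1}(1)-Y_{i1}(0)\mid D_i=1]$. The propensity score, the treatment odds and the comparison trend are
\[
\pi(x)=\Pr(D=1\mid X=x),\qquad w(x)=\frac{\pi(x)}{1-\pi(x)},\qquad m(x)=E[\Delta Y\mid X=x,D=0].
\]
Fix a constant $\varepsilon\in(0,1/6]$.

\begin{assumption}
The $n$ units are independent and identically distributed.
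\end{assumption}

\begin{assumption}
$E[Y_{i1}(0)-Y_{i0}(0)\mid X_i,D_i]$ does not depend on $D_i$.
\end{assumption}

\begin{assumption}
$p:=\Pr(D=1)\ge\varepsilon$ and $\pi\le1-\varepsilon$.
\end{assumption}

\begin{assumption}
$\Delta Y\in[0,1]$, and $X$ has an unknown density $f$ on $[0,1]$ with $\varepsilon\le f\le1/\varepsilon$.
\end{assumption}

Assumptions 1--3 are the usual ones. In Assumption 4, any bounded outcome can be rescaled to $[0,1]$. The upper bounds below make no use of the fact that $X$ is scalar. Write $dQ=(1-\pi)f\,dx$. Then
\begin{equation}\label{eq:tau}
\tau=\frac{E[D\Delta Y]-\theta}{p},\qquad \theta=E[\pi(X)m(X)]=\int wm\,dQ .
\end{equation}

A working model for the outcome is a set $\cG$ of functions, and a working model for the propensity score is a set $\cF$ of odds functions. Among the distributions satisfying Assumptions 1--4, let $\POR$ be those with $m\in\cG$ and let $\PPS$ be those with $w\in\cF$. In each case the other nuisance function is arbitrary. A doubly robust estimator has to work on
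\[
\PDR=\POR\cup\PPS .
\]
We call $r_n$ a \emph{lower bound for doubly robust estimation} if
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\ \inf_{\hat\tau}\ \sup_{P\in\PDR}P\big(|\hat\tau-\tau|\ge r_n\big)\ge\frac12 ,
\end{equation}
where the infimum is over all estimators, randomized or not.

This also limits inference. Take any confidence interval with coverage at least $95\%$ throughout $\PDR$, and apply \eqref{eq:lower} to its midpoint. Under some $P\in\PDR$ the interval then has length at least $2r_n$ with probability at least $0.45-o(1)$.

\subsection{Existing DID estimators}

Let $\hat m$ and $\hat w$ be fits of $m$ and $w$. We split the sample into halves and evaluate each fit on the half that was not used to compute it. Let $\bar D$ be the treated fraction.

(i) The OR estimator is
\begin{equation}\label{eq:or}
\hat\tau^{OR}=\frac1{n\bar D}\sum_{i=1}^nD_i\{\Delta Y_i-\hat m(X_i)\}.
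\end{equation}

(ii) The IPW estimator is
\begin{equation}\label{eq:ipw}
\hat\tau^{IPW}=\frac1{n\bar D}\sum_{i=1}^n\{D_i-(1-D_i)\hat w(X_i)\}\Delta Y_i .
\end{equation}
Their \emph{oracle versions} use the true $m$ or $w$. Given the fit, the difference between an estimator and its oracle version has a variance term and a bias term. The following condition bounds both.

\begin{definition}
Let $g$ be $m$ or $w$, and let $\hat g$ be a fit computed from $k$ observations. It is \emph{stable with constant $A$} on a set $\mathcal P$ of distributions if, for every $P\in\mathcal P$,
\begin{equation}\label{eq:stable}
E\int(\hat g-g)^2dx\le A^2,\qquad
\sup_{|b|\le1}E\Big\{\int(\hat g-g)\,b\,dx\Big\}^2\le\frac{A^2}{k}.
\end{equation}
The supremum is over nonrandom functions $b$. The pair $(\cF,\cG)$ \emph{has stable fits at size $k$} if there is such an $\hat m$ on $\POR$ and such a $\hat w$ on $\PPS$.
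\end{definition}

Take $b$ proportional to $\pi f$ for \eqref{eq:or}, and to $(1-\pi)mf$ for \eqref{eq:ipw}. With stable fits, each estimator then differs from its oracle version by $O_p(An^{-1/2})$, uniformly under its own model. Both are therefore root-$n$ consistent. If $A\to0$, they are asymptotically equivalent to their oracle versions, which are ratios of sample means.

(iii) The AIPW estimator rests on the identity, valid for any fixed bounded $\tilde m$ and $\tilde w$,
\begin{equation}\label{eq:aipw}
E\big[D\tilde m(X)+(1-D)\tilde w(X)\{\Delta Y-\tilde m(X)\}\big]-\theta=\int(w-\tilde w)(\tilde m-m)\,dQ .
\end{equation}
The CBPS estimator can also be written in AIPW form (Li and Matsushita, 2025).

Suppose that stable fits are computed on separate subsamples, as in Newey and Robins (2018), and the average is taken over a third. If both fits are bounded by a constant, then \eqref{eq:stable} and \eqref{eq:aipw} give a root-$n$ doubly robust estimator at once. A stable fit, however, may need occasional very large values to remain nearly unbiased. Each fit alone can afford them, but their product may not. The next section shows that no estimator can avoid this difficulty.

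\section{The price of double robustness}

\subsection{Construction of the working models}

Our models are assembled from \emph{blocks}. A block is indexed by a large integer $n$ and an integer $n_0\in[n^{2/3},n]$. It will be easy for each single model from sample size $n_0$ onward, and hard for their union up to sample size $n$. Put
\begin{equation}\label{eq:par}
\begin{gathered}
L=\Big\lceil\frac{2\log n}{\log\log n}\Big\rceil,\quad \Lambda=1024L^4,\quad R=e^{\sqrt{\log n}},\quad \ell=\lceil2\sqrt{\log n}\rceil,\quad B=R\Lambda^{\ell},\\
N=\Big\lfloor\frac{n_0}{B\log^6n}\Big\rfloor,\qquad \lambda=\frac{\log^2n}{n_0},\qquad \eta=\frac1{n\lambda}.
\end{gathered}
\end{equation}
For large $n$ we have $B\le n^{1/\log\log n}$ and $\eta\le1/2$.

The block consists of $N$ strata. Each stratum has one \emph{core cell}, an interval of length $1/n$, and $2\ell$ \emph{auxiliary cells}, intervals of length $\lambda$ labelled $(j,\pm)$ for levels $j=1,\dots,\ell$. All cells are disjoint. For large $n$ their total length is at most $1/\log^3n$.

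A nonnegative function $g$ is \emph{admissible} on the block if it is constant on each cell and its values satisfy
\begin{align}
g_{i,0}&=\frac1\eta\sum_{j=1}^{\ell}R^j\big(g_{i,j}^+-g_{i,j}^-\big)\qquad(i=1,\dots,N),\label{eq:lin}\\
\sum_{i=1}^N\sum_{j=1}^{\ell}R^{2j}\big(g_{i,j}^++g_{i,j}^-\big)&\le\eta NB .\label{eq:budget}
\end{align}
Here $g_{i,0}$ is the value on the core cell of stratum $i$, and $g_{i,j}^\pm$ are the values on its auxiliary cells. This is a linear model with $2\ell N\le n$ nonnegative coefficients and one weighted $\ell_1$ constraint. We use the same model for $m$ and for $w$.

A core cell contains about one observation, too few to reveal how $w$ and $m$ covary across core cells. The auxiliary cells are large enough for cell averages. Under the outcome model, \eqref{eq:lin} turns these averages into a nearly unbiased fit of $m$ on the core cells. Under the propensity score model it does the same for $w$. The constraint \eqref{eq:budget} controls the variances.

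When the two resulting estimates disagree, one would like to test which function obeys \eqref{eq:lin}. But a violation by the first $j$ levels can be repaired by a change of relative size $1/R$ at level $j+1$. Let $z$ denote the parameters of a stratum. Let $a$ be the change that repairs the equation for $m$, and let $b$ be the change that repairs the equation for $w$. Then $z+a+b/2$ obeys the outcome equation, $z+2a+b$ obeys the odds equation, and
\begin{equation}\label{eq:idea}
z=2\,(z+a+b/2)-(z+2a+b).
\end{equation}
To first order, then, any stratum is a difference of strata from the two models. The second-order error has size $R^{-2}$ up to logarithms, and it is repaired in the same way at the next level. That factor offsets the factor $R^2$ by which the cost in \eqref{eq:budget} grows from one level to the next. The repairs can thus continue until the remaining error is undetectable.

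\subsection{Working models of growing dimension}

In this subsection the working models may depend on the sample size.

\begin{theorem}\label{thm:growing}
Take one block with $n_0=\lfloor n/3\rfloor$. Let $\cL_n$ be the convex set of functions that are admissible on it and equal $1/2$ elsewhere, and let $\cF=\cG=\cL_n$. Under Assumptions 1--4 there is a constant $C$, depending only on $\varepsilon$, such that:
\begin{enumerate}
\item[(i)] For large $n$, the pair has stable fits at every size $k\ge\lfloor n/3\rfloor$, with constant $C/\log^3n$. Hence $\hat\tau^{OR}$ and $\hat\tau^{IPW}$ differ from their oracle versions by $o_p(n^{-1/2})$, uniformly over $\POR$ and $\PPS$ respectively.
\item[(ii)] The sequence $n^{-C/\log\log n}$ is a lower bound for doubly robust estimation. This remains true if $X$ is known to be uniform and $\Delta Y$ is binary.
\end{enumerate}
\end{theorem}

A researcher who trusts either model can report an interval of length $O(n^{-1/2})$. An interval that is valid under both cannot have uniform length $O_p(n^{-\delta})$ for any $\delta>0$.

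Consistency is nevertheless always possible when the fits are stable. Define a cutoff that decreases slowly from $1$ to $0$ as $|u|$ goes from $n^{1/8}$ to $n^{1/4}$:
\[
\chi(u)=\min\Big\{1,\max\Big(0,\,2-\frac{8\log|u|}{\log n}\Big)\Big\},\qquad\chi(0)=1 .
\]
Take three disjoint subsamples of size $\lfloor n/3\rfloor$. Compute $\hat m$ on the first and $\hat w$ on the second, and let $\mathbb P_3$ denote the average over the third. Put
\begin{equation}\label{eq:soft}
\begin{gathered}
\tilde m=\hat m\chi(\hat m),\qquad \tilde w=\hat w\chi(\hat w),\qquad \tilde c=\hat m\hat w\min\{\chi(\hat m),\chi(\hat w)\},\\
\hat\theta=\mathbb P_3\big[D\tilde m+(1-D)(\tilde w\Delta Y-\tilde c)\big],\qquad
\hat\tau=\frac{\mathbb P_3[D\Delta Y]-\hat\theta}{\max(\mathbb P_3D,\varepsilon)} .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:log}
Under Assumptions 1--4, let $(\cF,\cG)$ be any pair of working models with stable fits at size $\lfloor n/3\rfloor$, with constant $A$. Then the estimator \eqref{eq:soft} satisfies
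\[
\sup_{P\in\PDR}E|\hat\tau-\tau|\le\frac{C(1+A^2)}{\log n},
\]
where $C$ depends only on $\varepsilon$.
\end{theorem}

Theorems \ref{thm:growing} and \ref{thm:log} separate two notions that go together in parametric models. Stable fits always give double robustness in terms of consistency. They do not give doubly robust inference at any polynomial rate.

\subsection{Fixed working models}

A fixed model with stable fits at every sample size offers an additional option: one can average many fits from small subsamples. This limits the loss.

\begin{theorem}\label{thm:fixed}
Let Assumptions 1--4 hold.
\begin{enumerate}
\item[(i)] If $(\cF,\cG)$ has stable fits at every size $k\ge1$, with a common constant $A$, then there is an AIPW estimator such that
\[
\sup_{P\in\PDR}E|\hat\tau-\tau|\le C(1+A^2)\,n^{-1/3}.
\]
\item[(ii)] There is a convex set $\cL$, not depending on $n$, such that $\cF=\cG=\cL$ satisfies the hypothesis of (i), and $n^{-1/3-C/\log\log n}$ is a lower bound for doubly robust estimation. This remains true if $X$ is known to be uniform and $\Delta Y$ is binary.
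\end{enumerate}
The constant $C$ depends only on $\varepsilon$.
\end{theorem}

Among fixed models with stable fits, the worst-case exponent of doubly robust estimation is therefore exactly $1/3$.

\subsection{Linear working models with two-sided overlap}

The distributions behind Theorems \ref{thm:growing} and \ref{thm:fixed} have $\pi$ and $m$ near zero on the auxiliary cells, and the models include the inequality \eqref{eq:budget}. Neither feature is needed for a polynomial loss.

\begin{theorem}\label{thm:linear}
Let Assumptions 1--4 hold. In each of the following statements, $\cF=\cG$ is a linear space of functions that contains the constants.
\begin{enumerate}
\item[(i)] There are such spaces of dimension at most $n^{2/3}$ that have stable fits at every size $k\ge\lfloor n/3\rfloor$, with constant $C$, and for which $n^{-1/3-C/\log\log n}$ is a lower bound for doubly robust estimation.
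\item[(ii)] There is one such space, of infinite dimension and not depending on $n$, that has stable fits at every size, with constant $C$, and for which $n^{-3/7-C/\log\log n}$ is a lower bound for doubly robust estimation.
\end{enumerate}
Both lower bounds remain true if $X$ is known to be uniform, $\pi\in[1/3,2/3]$, and $\Delta Y$ is binary with conditional variance at least $3/16$ in both groups. The constant $C$ depends only on $\varepsilon$.
\end{theorem}

The spaces in Theorem \ref{thm:linear} have one auxiliary cell per stratum and use \eqref{eq:idea} only once. We do not claim that their exponents are the worst possible under two-sided overlap.

\section{Conclusion}

An exactly doubly robust moment condition does not guarantee that two root-$n$ estimators can be combined into one. For working models with stable fits, doubly robust estimation of the ATT can lose every polynomial rate when the dimension grows, and the worst-case exponent is $1/3$ when the models are fixed. A general high-dimensional theory for CBPS or AIPW estimators must therefore assume more than root-$n$ estimability under each working model.

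Our examples are constructed for the purpose, and their propensity score models are linear in the odds. They do not show that a loss occurs for unrestricted logistic models. Our upper bounds require stable fits. We do not know whether a fixed pair of models can do worse than $n^{-1/3+o(1)}$ when its root-$n$ estimators are of another kind.

\clearpage
\appendix
\section{Mathematical appendix}

Positive constants $c,C$ depend only on $\varepsilon$ and may change from line to line. The integer $n$ is large. We write $\delta_z$ for a point mass and $\|\nu\|$ for the total variation norm of a signed measure.

In every lower bound, $X$ is uniform, $\Delta Y$ is Bernoulli$(m(X))$ in the comparison group, and $\Delta Y$ is Bernoulli$(1/2)$ in the treated group. To realize this under Assumption 2, take $Y_{i0}=0$ and take $Y_{i1}(0)$ to be Bernoulli$(m(X_i))$, independent of $D_i$ given $X_i$. Then $\tau=1/2-\theta/p$.

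\subsection*{A1. Two preliminary lemmas}

Consider a sample of size $k$, and a cell that contains $T$ treated and $S$ comparison units. The \emph{cell estimate} of $w$ is $T/(S+1)$. The cell estimate of $m$ is the mean of $\Delta Y$ over the comparison units, or $0$ if $S=0$.

\begin{lemma}\label{lem:cell}
Let $g$ be $m$ or $w$. Suppose that $g$ equals a constant $g_u$ on each of finitely many disjoint sets of Lebesgue measure $\lambda_u$, and let $\hat g_u$ be the cell estimates. For any real numbers $\gamma_u$,
\[
E\Big\{\sum_u\gamma_u(\hat g_u-g_u)\Big\}^2\le C\sum_u\frac{\gamma_u^2g_u}{k\lambda_u}+C\Big(\sum_u|\gamma_u|e^{-ck\lambda_u}\Big)^2 .
\]
\end{lemma}

\begin{proof}
We use $E[1/(K+1)]\le1/(k\rho)$ for $K\sim\mathrm{Bin}(k,\rho)$.

For $g=m$, condition on all $(X_i,D_i)$. The cell estimates are then independent. If $S>0$, the estimate is unbiased with variance at most $g_u/S\le2g_u/(S+1)$. The event $S=0$ has probability at most $e^{-\varepsilon^2k\lambda_u}$. Add the conditional variances, and apply Minkowski's inequality to the conditional biases.

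For $g=w$, condition on all $X_i$, so that the cell estimates are again independent. In a cell with $K$ units, $T\sim\mathrm{Bin}(K,\pi)$. Put $q=1-\pi$. Shifting the index in the binomial sum gives $E[T/(S+1)]=w(1-\pi^K)$ and, for integers $1\le r\le s$,
\[
E\,\frac{T(T-1)\cdots(T-r+1)}{(S+1)\cdots(S+s)}\le\frac{\pi^r}{q^s}\,\frac{K!}{(K-r+s)!}.
\]
Also
\[
\frac{T^2}{(S+1)^2}\le\frac{T(T-1)+2T}{(S+1)(S+2)}+\frac{3T(T-1)}{(S+1)(S+2)(S+3)} .
\]
So the conditional second moment is at most $w^2+Cw/(K+1)$. Since $\pi\le1-\varepsilon$, the conditional variance is at most $Cw/(K+1)+2w^2\pi^K\le Cw/(K+1)$. The conditional bias $-w\pi^K$ has second moment at most $Ce^{-ck\lambda_u}$. Conclude as before.
\end{proof}

\begin{lemma}\label{lem:test}
Consider two sequences of priors on distributions of the form described at the start of this Appendix, all with $p\ge1/6$. Suppose that each prior gives probability $1-o(1)$ to $\PDR$, and that the two marginal laws of the sample are at total variation distance $o(1)$. Suppose that the prior means of $\theta$ differ by at least $d_n$. Suppose finally that the prior standard deviations of $\theta$ and $p$, and the difference of the prior means of $p$, are $o(d_n)$. Then $d_n/5$ is a lower bound for doubly robust estimation.
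\end{lemma}

\begin{proof}
Under the two priors, $\tau=1/2-\theta/p$ is within $o_p(d_n)$ of two numbers that are at least $(1-o(1))d_n$ apart. Given $\hat\tau$, choose the prior whose number is nearer. Apart from an event of probability $o(1)$, this choice is correct whenever $|\hat\tau-\tau|<d_n/5$. The two error probabilities of any test sum to at least $1-o(1)$. Hence, under one of the priors, $|\hat\tau-\tau|\ge d_n/5$ with probability at least $1/2-o(1)$. Distributions outside $\PDR$ contribute $o(1)$ to this probability.
\end{proof}

\subsection*{A2. A signed measure for the core cell}

Describe a core cell by $(q,m)$, where $q=1-\pi$.

\begin{lemma}\label{lem:core}
There is a finitely supported signed measure $\sigma$ on $[1/3,2/3]\times\{1/4,3/4\}$, with $\|\sigma\|\le1$, that annihilates every polynomial in $(q,qm)$ of degree at most $L$ and satisfies
\[
\kappa:=\int(1-q)m\,d\sigma\ge\frac{(6e)^{-L}}{12}\ge n^{-C/\log\log n}.
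\]
\end{lemma}

\begin{proof}
Let $q_i=1/3+i/(3L)$ and
\[
\sigma=\frac{2^{-L}}6\sum_{i=0}^L(-1)^i\binom Li\frac1{q_i}\big(\delta_{(q_i,3/4)}-\delta_{(q_i,1/4)}\big).
\]
Then $\|\sigma\|\le1$, and functions of $q$ alone integrate to zero. For $s\ge1$ and $r+s\le L$, the integral of $q^r(qm)^s$ is a multiple of an $L$th difference of $q^{r+s-1}$, so it vanishes. In particular $\int qm\,d\sigma=0$, and
\[
\kappa=\frac{2^{-L}}{12}\sum_{i=0}^L(-1)^i\binom Li\frac1{q_i}
=\frac{2^{-L}}{12}\,\frac{L!\,(3L)^{-L}}{q_0q_1\cdots q_L}\ge\frac{(6e)^{-L}}{12}.\qedhere
\]
\end{proof}

The probability of any event that involves at most $L$ units of a core cell is a polynomial of degree at most $L$ in $(q,qm)$. So $\sigma$ annihilates all such probabilities.

\subsection*{A3. Two priors for one stratum}

A \emph{type} is a vector $z=(q,m,s,t)$ with $q\in[1/3,1]$, $m\in[0,1]$ and $s,t\in[0,1]^{2\ell}$. In a stratum of this type, the core cell has parameters $(q,m)$. The auxiliary cell $(j,\pm)$ has trend $\eta s_j^\pm$ and propensity score $\eta t_j^\pm$. Its odds are $\eta\,\omega(t_j^\pm)$, where $\omega(t)=t/(1-\eta t)\in[t,2t]$. Thus \eqref{eq:lin} reads
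\begin{align}
m&=\sum_jR^j(s_j^+-s_j^-)&&\text{for the trend},\label{eq:ortype}\\
\frac{1-q}q&=\sum_jR^j\{\omega(t_j^+)-\omega(t_j^-)\}&&\text{for the odds}.\label{eq:pstype}
\end{align}
Call $z$ an \emph{OR type} if \eqref{eq:ortype} holds, and a \emph{PS type} if \eqref{eq:pstype} holds. The null type $(1,0,0,0)$ is both. Define
\[
\mathrm{cost}(z)=\sum_jR^{2j}\big(s_j^++s_j^-+2t_j^++2t_j^-\big).
\]
If the costs of the $N$ strata sum to at most $NB$, then both the trend and the odds satisfy \eqref{eq:budget}.

Let $\cV$ be the space of bounded functions of $z$ that, for each fixed $(q,m)$, are polynomials of degree at most $L$ in each coordinate of $(s,t)$.

\begin{lemma}\label{lem:prior}
There are finitely supported probability measures $\mu_{OR}$ on OR types and $\mu_{PS}$ on PS types, each with mean cost at most $26B/\Lambda$, such that for every $\varphi\in\cV$,
\begin{equation}\label{eq:match}
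\Big|\int\varphi\,d(\mu_{OR}-\mu_{PS})-\frac14\int\varphi(q,m,0,0)\,d\sigma\Big|\le n^{-2}\sup|\varphi| .
\end{equation}
\end{lemma}

\begin{proof}
Write $\nu\equiv\nu'$ if two signed measures agree on $\cV$. A type has \emph{depth $j$} if its coordinates at levels above $j$ are zero.

\emph{Step 1: repairing one type.} Let $z$ have depth $j<\ell$. The two sides of \eqref{eq:ortype} differ by at most $2R^j$, and those of \eqref{eq:pstype} by at most $4R^j$. So \eqref{eq:ortype} can be enforced by raising one of $s_{j+1}^\pm$ by at most $4/R$. Call this increment $a$. Likewise \eqref{eq:pstype} can be enforced by raising one of $t_{j+1}^\pm$ by at most $4/R$. Call this increment $b$. Equation \eqref{eq:ortype} does not involve $t$, and \eqref{eq:pstype} does not involve $s$. Consequently:
\begin{itemize}
\item if $v=a+b/2$, then $z+v$ is an OR type and $z+2v$ is a PS type;
\item if $v=a/2+b$, then $z+v$ is a PS type and $z+2v$ is an OR type.
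\end{itemize}

\emph{Step 2: the second difference.} For either choice of $v$, the points $z+x(R/4)v$ with $x\in[0,1]$ are types of depth $j+1$. Since $R\ge8$, they include $z+v$ and $z+2v$. The vector $v$ has at most two nonzero coordinates, so on this segment each $\varphi\in\cV$ is a polynomial $P(x)$ of degree at most $2L$.

Markov's inequality states that $\max|P'|\le2d^2\max|P|$ on $[0,1]$ for a polynomial of degree at most $d$. Applying it twice gives $\max|P''|\le64L^4\max|P|$. Hence
\[
|P(0)-2P(4/R)+P(8/R)|\le\frac{\Lambda}{R^2}\max_{[0,1]}|P| .
\]
By the Hahn--Banach theorem, this linear functional on polynomials of degree at most $2L$ is represented by a signed measure on $[0,1]$ of norm at most $\Lambda/R^2$. By Carath\'eodory's theorem the measure can be taken finitely supported. Transferring it to the segment gives
\begin{equation}\label{eq:step}
\delta_z\equiv2\delta_{z+v}-\delta_{z+2v}+\rho_{z,v},\qquad\|\rho_{z,v}\|\le\Lambda/R^2,
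\end{equation}
where $\rho_{z,v}$ is supported on finitely many types of depth $j+1$.

\emph{Step 3: recursion.} Let $\nu_0$ be $\sigma$, regarded as a measure on types of depth $0$. Given $\nu_j$ on types of depth $j$, apply \eqref{eq:step} to each atom. Use $v=a+b/2$ for atoms of positive weight and $v=a/2+b$ for atoms of negative weight. In both cases the OR type receives positive weight and the PS type receives negative weight. So
\[
\nu_j\equiv\beta_j-\alpha_j+\nu_{j+1}.
\]
Here $\beta_j\ge0$ is supported on OR types, $\alpha_j\ge0$ is supported on PS types, each has mass at most $2\|\nu_j\|$, and $\|\nu_{j+1}\|\le(\Lambda/R^2)\|\nu_j\|$. Put $\beta=\sum_{j<\ell}\beta_j$ and $\alpha=\sum_{j<\ell}\alpha_j$. Since $\Lambda\le R$ for large $n$,
\[
\nu_0\equiv\beta-\alpha+\nu_\ell,\qquad\|\alpha\|,\|\beta\|\le4,\qquad\|\nu_\ell\|\le R^{-\ell}\le n^{-2}.
\]
Complete $\beta/4$ and $\alpha/4$ to probability measures $\mu_{OR}$ and $\mu_{PS}$ by adding mass at the null type. As $\sigma$ has total mass zero, the two added masses differ by at most $\|\nu_\ell\|/4$. This proves \eqref{eq:match}.

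\emph{Step 4: cost.} A type of depth $j$ costs at most $12R^{2j}$. Adding $v$ or $2v$ costs at most $R^{2j+2}\cdot24/R$ more. So every type in the support of $\alpha_j$ or $\beta_j$ costs at most $26R^{2j+1}$. The mean cost is therefore at most
\[
\frac14\sum_{j<\ell}2\Big(\frac\Lambda{R^2}\Big)^j\,26R^{2j+1}=13R\sum_{j<\ell}\Lambda^j\le\frac{26B}\Lambda .\qedhere
\]
\end{proof}

\subsection*{A4. Properties of a block}

On a block $I$, define $\hat g$ by using the cell estimates on the auxiliary cells and applying \eqref{eq:lin} on the core cells.

\begin{lemma}\label{lem:block}
Let $I$ be a block with indices $(n,n_0)$.
\begin{enumerate}
\item[(i)] Let $g$ be $m$ or $w$, and suppose that it is admissible on $I$. Then $\int_Ig\le Cn_0/(n\log^6n)$. For every sample size $k\ge n_0$,
\[
E\int_I(\hat g-g)^2\le\frac C{\log^6n},\qquad
\sup_{|b|\le1}E\Big\{\int_I(\hat g-g)b\Big\}^2\le\frac C{k\log^6n}.
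\]
\item[(ii)] Fix $\pi$ and $m$ outside $I$, with $\pi\le2/3$ and $\int_{[0,1]\setminus I}\pi\ge1/6$. Suppose that $\cG$ contains every admissible extension of this $m$ to $I$, and that $\cF$ contains every admissible extension of the corresponding odds. Then $(n_0/n)\,n^{-C/\log\log n}$ is a lower bound for doubly robust estimation at sample size $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use $\lambda\eta=1/n$ and $NB\le n_0/\log^6n$. Since $g\le1/\varepsilon$, the constraint \eqref{eq:budget} gives
\[
\int_Ig\le CN/n+\lambda\eta NB\le CNB/n .
\]
Apply Lemma \ref{lem:cell} to the value of $\hat g-g$ on each cell, and integrate. By \eqref{eq:budget}, the variance terms sum to at most
\[
C\Big(\frac1{n\eta^2}+\lambda\Big)\frac{\eta NB}{k\lambda}\le\frac{CNB}k .
\]
Next, $\int_I(\hat g-g)b$ is a linear combination of the errors of the auxiliary cell estimates. At level $j$ the coefficients are at most $\lambda+R^j/(n\eta)\le2\lambda R^j$ in absolute value. The variance term in Lemma \ref{lem:cell} is therefore at most
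\[
C\lambda^2\,\frac{\eta NB}{k\lambda}=\frac{CNB}{nk}.
\]
Since $R^\ell\le n^3$ and $1/\eta\le n$, the bias terms in both computations are at most $Cn^9e^{-ck\lambda}$. As $k\lambda=(k/n_0)\log^2n$, this is at most $1/(nk)$ for all $k\ge n_0$ once $n$ is large.

(ii) Draw the types of the $N$ strata independently from $\mu_{OR}$, or independently from $\mu_{PS}$. The resulting distributions satisfy Assumptions 1--4. The total cost exceeds $NB$ with probability at most $26/\Lambda=o(1)$. So the first prior gives probability $1-o(1)$ to $\POR$, and the second gives probability $1-o(1)$ to $\PPS$.

To compare the marginal laws, give each unit in an auxiliary cell two independent Bernoulli$(\eta)$ marks. Generate $D$ as the first mark times a Bernoulli$(t_j^\pm)$ variable. Generate the comparison outcome as the second mark times a Bernoulli$(s_j^\pm)$ variable. The covariates and marks have the same law under both priors.

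The number of units in a core cell is $\mathrm{Bin}(n,1/n)$. So is the number of nonzero marks of each kind in an auxiliary cell. There are $N(1+4\ell)\le n$ such counts, and each exceeds $L$ with probability at most $1/(L+1)!$. Since $n/(L+1)!\to0$, all of them are at most $L$ with probability $1-o(1)$.

Condition on covariates and marks for which this holds. The strata are then independent, and the data outside $I$ have the same law under both priors. The probability of any event in one stratum, as a function of its type, belongs to $\cV$ and is bounded by one. At $s=t=0$ it is a polynomial of degree at most $L$ in $(q,qm)$. By Lemmas \ref{lem:core} and \ref{lem:prior}, the two laws of the data in a stratum are within $n^{-2}$ in total variation. The two marginal laws of the sample are therefore within $Nn^{-2}+o(1)=o(1)$.

A stratum of type $z$ contributes $\varphi_1(z)/n$ to $\theta$ and $\varphi_2(z)/n$ to $p$, where
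\[
\varphi_1=(1-q)m+\eta\sum_{j,\pm}s_j^\pm t_j^\pm,\qquad\varphi_2=1-q+\sum_{j,\pm}t_j^\pm .
\]
Both functions belong to $\cV$ and are bounded by $1+2\ell$. By \eqref{eq:match}, the prior means of $\theta$ differ by $(N/n)\{\kappa/4+O(\ell n^{-2})\}$, and those of $p$ differ by $(N/n)\,O(\ell n^{-2})$. The prior standard deviations are $O(\ell\sqrt N/n)$. This is $o(N\kappa/n)$, because $N\ge n^{1/2}$ and $\kappa=n^{-o(1)}$. Lemma \ref{lem:test} applies with
\[
d_n=\frac{N\kappa}{5n}\ge\frac{n_0}n\,n^{-C/\log\log n}.\qedhere
\]
\end{proof}

\subsection*{A5. Proof of Theorem \ref{thm:growing}}

Set $\hat g=1/2$ outside the block. Part (i) follows from Lemma \ref{lem:block}(i) and the remarks after Definition 1. Outside the block, $w=1/2$ means $\pi=1/3$, on a set of length at least $1/2$. So part (ii) follows from Lemma \ref{lem:block}(ii). \qed

\subsection*{A6. Proof of Theorem \ref{thm:log}}

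By \eqref{eq:tau}, $E|\hat\tau-\tau|\le C(E|\hat\theta-\theta|+n^{-1/2})$. Suppose first that $P\in\POR$, so that $E\int\hat m^2dQ\le C(1+A^2)$.

We have $|\tilde w|\le n^{1/4}$ and $|\tilde c|\le n^{1/4}|\hat m|$. The summands of $\hat\theta$ are thus bounded by $Cn^{1/4}(1+|\hat m|)$. Hence $\hat\theta$ differs from its conditional mean given the fits by at most $C(1+A)n^{-1/4}$ in expected absolute value. That conditional mean, minus $\theta$, equals
\begin{equation}\label{eq:three}
\int(w-\tilde w)(\hat m-m)\,dQ+\int w(\tilde m-\hat m)\,dQ+\int(\tilde w\hat m-\tilde c)\,dQ .
\end{equation}

The function $(w-\tilde w)(1-\pi)f$ is independent of $\hat m$ and bounded by $Cn^{1/4}$. By \eqref{eq:stable}, the first term has expected absolute value at most $CAn^{-1/4}$.

Since $\tilde m=\hat m$ unless $|\hat m|>n^{1/8}$, we have $|\tilde m-\hat m|\le n^{-1/8}\hat m^2$. The second term contributes at most $C(1+A^2)n^{-1/8}$.

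The third integrand is $\hat m\hat w\{\chi(\hat w)-\chi(\hat m)\}_+$. It vanishes unless $0<|\hat w|<|\hat m|$. In that case its absolute value is at most
\[
\frac8{\log n}\,|\hat m\hat w|\log\frac{|\hat m|}{|\hat w|}\le\frac{8\hat m^2}{\log n}.
\]
So the third term contributes at most $C(1+A^2)/\log n$.

The conditional mean $\int(w\tilde m+\tilde wm-\tilde c)\,dQ$ is symmetric in $(m,\hat m)$ and $(w,\hat w)$, and the summands are also bounded by $Cn^{1/4}(1+|\hat w|)$. Interchanging the two roles gives the same bound for $P\in\PPS$. \qed

\subsection*{A7. Proof of Theorem \ref{thm:fixed}}

(i) Use three subsamples as in \eqref{eq:soft}. Divide each of the first two into $J=\lfloor n^{1/3}\rfloor$ batches of a common size $k\ge cn^{2/3}$. Let $\bar m$ be the average of the $J$ stable fits of $m$ from the first subsample, and define $\bar w$ likewise from the second. Clip both to $[-1,1+1/\varepsilon]$ to obtain $\tilde m$ and $\tilde w$. Define $\hat\theta$ and $\hat\tau$ by the second line of \eqref{eq:soft}, with $\tilde c=\tilde m\tilde w$. The summands are bounded, so it suffices to bound the right side of \eqref{eq:aipw}.

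Let $P\in\POR$ and $e=E\bar m-m$. Taking $b=\operatorname{sign}e$ in \eqref{eq:stable} gives $\int|e|\le A/\sqrt k$. Independence of the batches gives $E\int(\bar m-E\bar m)^2\le A^2/J$. The clipping interval contains $[m-1,m+1]$, so
\[
|\tilde m-\bar m|\le(|\bar m-m|-1)_+\le|e|+(\bar m-E\bar m)^2 .
\]
Since $\tilde w$ is bounded and independent of $\bar m$,
\begin{align*}
E\Big|\int(w-\tilde w)(\tilde m-m)\,dQ\Big|
&\le E\Big|\int(w-\tilde w)(\bar m-m)\,dQ\Big|+CE\int|\tilde m-\bar m|\\
&\le\frac{CA}{\sqrt k}+\frac{CA^2}J\le C(1+A^2)n^{-1/3}.
\end{align*}
The case $P\in\PPS$ is symmetric.

(ii) For each integer $i\ge i_0$, take a block $I_i$ with indices $n=2^i$ and $n_0=\lceil2^{2i/3}\rceil$. Its length is at most $Ci^{-3}$. For large $i_0$, the blocks can therefore be placed disjointly in $[0,1/2]$. Let $\cL$ consist of the functions that are admissible on every block and equal $1/2$ elsewhere.

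At sample size $k$, use the fit of Lemma \ref{lem:block} on the blocks with $n_0\le k$. Set $\hat g=0$ on the other blocks and $\hat g=1/2$ elsewhere. On a block with $n_0>k$, Lemma \ref{lem:block}(i) gives
\[
\int_{I_i}g\le C2^{-i/3}i^{-6}\le Ck^{-1/2}i^{-6}.
\]
Summing over all blocks gives $E\int(\hat g-g)^2\le C\sum_ii^{-6}$. By Minkowski's inequality, for $|b|\le1$,
\[
\Big[E\Big\{\int(\hat g-g)b\Big\}^2\Big]^{1/2}\le Ck^{-1/2}\sum_ii^{-3}.
\]
So the fits are stable at every size, with a common constant.

Given a large sample size $n$, choose $i$ with $n\le2^i<2n$. Set $\pi=m=0$ on all blocks other than $I_i$, and $w=m=1/2$ outside the blocks. Lemma \ref{lem:block}(ii) gives the lower bound $n^{-1/3-C/\log\log n}$ for estimators that use $2^i$ observations. It holds in particular for those that use $n$. \qed

\subsection*{A8. Proof of Theorem \ref{thm:linear}}

\emph{The block.} Let $\zeta=1/3$ for part (i) and $\zeta=3/7$ for part (ii). Keep $L$ as in \eqref{eq:par}, and redefine the other parameters by
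\[
\varrho=n^{(1-\zeta)/4},\quad n_0=\Big\lfloor\frac{\varrho^6}3\Big\rfloor,\quad\lambda=\frac{\log^2n}{n_0},\quad H=\varrho\sqrt{n\lambda},\quad N=\Big\lfloor\frac{4^{-L}\varrho^4}{\log n}\Big\rfloor .
\]
Thus $\varrho^6$ is $n$ in part (i) and $n^{6/7}$ in part (ii). In both cases, for large $n$,
\begin{equation}\label{eq:ineq}
\log^2n\le n\lambda\le H,\qquad N\varrho^2\le4^{-L}n_0,\qquad N\lambda\le NH/n\le2^{-L}.
\end{equation}

Each of $N$ strata has a core cell of length $1/n$ and one auxiliary cell of length $\lambda$. The block $I$ has length at most $2^{1-L}$. The model consists of the functions that equal a constant $g_*$ outside the blocks, are constant on each cell, and satisfy
\begin{equation}\label{eq:lin2}
g_{i,0}-g_*=H(g_{i,1}-g_*)\qquad(i=1,\dots,N).
\end{equation}
Here $g_{i,0}$ and $g_{i,1}$ are the core and auxiliary values. For part (i), use one block, which gives dimension $N+1\le n^{2/3}$. For part (ii), use one block for each $n=2^i$ with $i\ge i_0$, with a common $g_*$. The numbers $2^{-L}$ are summable over these blocks, so for large $i_0$ they fit in $[0,1/2]$.

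\emph{Stable fits.} Estimate $g_*$ and the $g_{i,1}$ by cell estimates, and apply \eqref{eq:lin2}. Lemma \ref{lem:cell} gives $E(\hat g_*-g_*)^2\le C/k$. On a block with $n_0\le k$, write
\[
\hat g-g=(\hat g_*-g_*)u+e,
\]
where $u=1-H$ on core cells and $u=0$ on auxiliary cells. By \eqref{eq:ineq}, $\int_I|u|\le2^{-L}$ and $\int_Iu^2\le N\varrho^2\lambda\le4^{-L}k$. For $|b|\le1$, Lemma \ref{lem:cell} gives
\begin{align*}
E\int_Ie^2&\le\frac{CN(\lambda+H^2/n)}{k\lambda}+\frac1{nk}\le C4^{-L},\\
E\Big(\int_Ieb\Big)^2&\le\frac{CN(\lambda+H/n)^2}{k\lambda}+\frac1{nk}\le\frac{C4^{-L}}k .
\end{align*}
The terms $1/(nk)$ bound the biases, as in Lemma \ref{lem:block}. This proves stability in part (i).

In part (ii), set $\hat g=\hat g_*$ on the blocks with $n_0>k$. On such a block, \eqref{eq:lin2} and \eqref{eq:ineq} give
\[
\int_I|g-g_*|\le C\Big(\frac Nn+\frac{N\lambda}H\Big)\le C4^{-L}n^{-3/7}\le C4^{-L}k^{-1/2}.
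\]
Summing over blocks as in Section A7 proves stability at every size.

\emph{The priors.} Set $\pi=m=1/2$ outside the block with index $n$. A type is now $z=(q,m,s,t)$, where the auxiliary cell has trend $1/2+s$ and propensity score $1/2+t$. An OR type is one whose trend satisfies \eqref{eq:lin2}, and a PS type is one whose odds do.

For an atom $z=(q,m,0,0)$ of $\sigma$, let $a$ be the increment of $s$ that gives an OR type, and let $b$ be the increment of $t$ that gives a PS type. Both have size at most $1/H$. Put $v=a+b/2$ for positive atoms and $v=a/2+b$ for negative atoms. As in Step 3 of Lemma \ref{lem:prior},
\[
\int(2\delta_{z+v}-\delta_{z+2v})\,d\sigma(z)=\beta-\alpha,
\]
where $\beta\ge0$ is supported on OR types and $\alpha\ge0$ on PS types. Their masses are equal and at most $2$.

Complete $\beta/4$ and $\alpha/4$ to probability measures $\mu_{OR}$ and $\mu_{PS}$ by adding mass at $z_*=(1/2,1/2,0,0)$, which is a type of both kinds. Each gives $z_*$ mass at least $1/2$. For every function $\varphi$,
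\begin{equation}\label{eq:diff}
4\int\varphi\,d(\mu_{OR}-\mu_{PS})=\int\varphi(z)\,d\sigma-\int\{\varphi(z)-2\varphi(z+v)+\varphi(z+2v)\}\,d\sigma .
\end{equation}
Draw the types of the strata independently from one of these two measures. All the resulting distributions lie in $\PDR$ and have $\pi\in[1/3,2/3]$ and $m\in[1/4,3/4]$.

\emph{The marginal laws.} With probability $1-o(1)$, every core cell has at most $L$ units and every auxiliary cell has at most $2n\lambda$. Condition on such covariates, and take likelihood ratios in one stratum with respect to $z_*$. The likelihood ratio of the core cell is at most $2^L$.

Let $U_x$ be the likelihood ratio of the auxiliary cell at type $z+xv$. It is a polynomial in $x$. For complex $x$ with $|x|\le H$, it is a product of at most $2n\lambda$ factors that are independent under $z_*$, each with mean one and within $C|x|/H$ of one. Hence, for $|x|\le\varrho$,
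\[
E|U_x|^2\le(1+C\varrho^2/H^2)^{2n\lambda}\le C .
\]
Cauchy's integral formula now bounds the $L^2$ norm of the second derivative of $U_x$ by $C/\varrho^2$ for $x\in[0,2]$. So $\|U_0-2U_1+U_2\|_2\le C/\varrho^2$.

Apply \eqref{eq:diff} to the likelihood ratio of the stratum. The first integral on the right vanishes by Lemma \ref{lem:core}. The two mixture densities therefore differ by at most $C2^L/\varrho^2$ in $L^2$. Both are at least $1/2$, so their squared Hellinger distance is at most $C4^L/\varrho^4$. Over $N$ independent strata it is at most $C/\log n=o(1)$.

\emph{Separation.} A stratum contributes $(1-q)m/n+\lambda(1/2+s)(1/2+t)$ to $\theta$. It contributes $(1-q)/n+\lambda(1/2+t)$ to $p$. By \eqref{eq:diff}, the prior means of $p$ are equal. Those of $\theta$ differ by
\[
\frac N4\Big\{\frac\kappa n+O\Big(\frac\lambda{H^2}\Big)\Big\}=\frac N{4n}\{\kappa+O(\varrho^{-2})\}.
\]
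Each contribution varies by at most $C(1/n+\lambda/H)\le C/n$. So the prior standard deviations are $O(\sqrt N/n)=o(N\kappa/n)$. Lemma \ref{lem:test} applies with $d_n=N\kappa/(5n)\ge n^{-\zeta-C/\log\log n}$. In part (ii), pass from powers of two to all sample sizes as in Section A7. \qed

\end{document}
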